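# The Price of Short Broadcasts in Distributed Estimation from Private Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ sensors that estimate their own $d$-dimensional parameters from Gaussian relative measurements. The two ends of a link make independent measurements with the same noise covariance, and each knows only its own. Every sensor compresses its measurements into $k$ linear combinations and broadcasts at most $k$ numbers per iteration, with coefficients designed in advance from the graph and the covariances. For fixed $d$ and a fixed bound on the condition number of each covariance, we determine the worst-case ratio of the best mean-square deviation to the centralized Cramér–Rao bound. It is $2-k/(nd)+o(1)$ for all $k$ between a fixed power of $\log n$ and $nd$. Under the same assumptions, messages of polylogarithmic size bring every sensor within a factor $2+\epsilon$ of its own bound, whatever the density and the noise levels. For scalar parameters, size $O(\epsilon^{-4}\log^4 n)$ gives network ratio $2+\epsilon$, and size $\Omega(\log n)$ is necessary for any bounded ratio. If the condition numbers are unrestricted, no polylogarithmic size gives a bounded ratio, even for $d=2$.

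## I. Introduction

In cooperative localization and clock synchronization, each node of a wireless sensor network estimates a parameter of its own from measurements relative to its neighbors. A single transmission reaches all neighbors, so it is desirable that a node send one short message to all of them. This is the design principle of the SPAWN algorithm [2].

Leng, Tay, Quek and Shin [1] asked whether a broadcast of fixed size, independent of the size and density of the network, can give a mean-square deviation (MSD) comparable to that of diffusion strategies. They proved sufficient conditions for the convergence of Gaussian SPAWN (gSPAWN), and compared it numerically with diffusion and with the centralized Cramér–Rao lower bound (CRLB). Their analysis does not bound the loss of accuracy.

The difficulty is that measurements in their model are private: a sensor with $\Delta$ neighbors holds $\Delta$ measurements, each useful to a different listener. The Jacobi algorithm attains the centralized estimate when both ends of a link share its data [3], and is in general suboptimal when links are used asymmetrically [4]. Gaussian belief propagation is exact when it converges, but it uses either a separate message for each neighbor [5] or shared observations [6]. Linear compression for a fusion center has been treated by coordinate descent [7] and for structured noise models [8], and compressed diffusion has been studied for a common parameter [9]. To our knowledge, no earlier scheme for private measurements attains a constant multiple of the CRLB on every graph with messages of polylogarithmic size.

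In this paper, we study the question of [1] with the CRLB as the benchmark. We use its localization model, with equal noise covariances in the two directions of a link. A linear scheme has *size* $k$ if each sensor reduces its data to $k$ numbers and broadcasts at most $k$ numbers per iteration. Our results are the following.

1. For fixed dimension and bounded covariance condition numbers, polylogarithmic size brings every sensor of every network within a factor $2+\epsilon$ of its CRLB (Theorem 1).
2. The factor two cannot be improved with size $o(n)$, and a bounded factor requires size $\Omega(\log n)$. For scalar parameters, both bounds extend to nonlinear interactive protocols with a limited total number of bits (Theorem 2).
3. Under the assumptions of the first result, the worst-case factor is $2-k/(nd)+o(1)$ from polylogarithmic size up to $nd$ (Corollary 1).
4. The bound on the condition numbers cannot be dropped (Theorem 3).

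Thus a fixed size does not suffice, while a polylogarithmic size costs exactly 3 dB in the worst case. The iteration is distributed, but its coefficients are computed beforehand from the graph and the covariances.

The construction samples a family of spectral graph wavelets [10] by leverage, as in graph sparsification [11], and truncates them so that each sensor lies in few supports. Unlike a sparsifier, it does not sample measurements, since a discarded measurement cannot be compensated for by reweighting. The truncation error is repaired with an expander decomposition [12], [13]. For vector parameters we use an Agmon-type estimate (cf. [14]). The lower bounds use the Fisher information method of [15] and the short code graph of [16].

Section II gives the model and Section III the algorithm. Section IV analyzes its accuracy, and Section V proves the lower bounds. Section VI treats non-line-of-sight (NLOS) localization, and Section VII concludes.

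*Notations:* We write $A\preceq B$ if $B-A$ is positive semi-definite. The norm $\|\cdot\|$ is Euclidean, $\log$ has base two, and $t_+=\max(t,0)$. A vector $x\in\mathbb R^{nd}$ has blocks $x_1,\dots,x_n\in\mathbb R^d$, and we put $x_0=0$. Its support is $\{i:x_i\ne0\}$. Scalar functions on the sensors multiply such vectors blockwise.

## II. System Model

The sensors $0,\dots,n$, with $n\ge2$, form a connected simple graph $\mathcal G$ of maximum degree $\Delta$. Sensor $i$ has neighbor set $\mathcal B_i$ and parameter $s_i\in\mathbb R^d$. Sensor $0$ is the reference, with $s_0=0$. For each $j\in\mathcal B_i$, sensor $i$ alone observes
$$y_{ij}=s_i-s_j+\omega_{ij}.\tag{1}$$

**Assumption 1.** The noises $\omega_{ij}$ are independent over ordered pairs, and Gaussian with zero mean and positive definite covariances $C_{ij}=C_{ji}$.

**Assumption 2.** Each $C_{ij}$ has condition number at most $\chi$.

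Assumption 1 is in force throughout. Let $W_{ij}=C_{ij}^{-1}$ have smallest eigenvalue $w_{ij}$, so that Assumption 2 reads $w_{ij}I\preceq W_{ij}\preceq\chi w_{ij}I$. It holds with $\chi=1$ when $d=1$, and it does not restrict how the noise levels of different links compare.

Define
$$\mathcal E(x,x')=\sum_{\{i,j\}}(x_i-x_j)^TW_{ij}(x'_i-x'_j)=x^TLx',\qquad \mathcal E(x)=\mathcal E(x,x).$$
Let $A_ix=(W_{ij}^{1/2}(x_i-x_j))_{j\in\mathcal B_i}$. The whitened data of sensor $i$ are $\tilde y_i=A_is+\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors. The centralized Fisher information is $\sum_iA_i^TA_i=2L$. Hence we set
$$\mathrm{CRLB}_i=\tfrac12\operatorname{tr}(L^{-1})_{ii},\qquad \mathrm{CRLB}=\sum_{i=1}^n\mathrm{CRLB}_i .$$
For estimates $\hat s_i$, let $\mathrm{MSE}_i=\mathbb E\|\hat s_i-s_i\|^2$ and $\mathrm{MSD}=\sum_i\mathrm{MSE}_i$.

A *linear scheme of size $k$* has the following form.

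- Each sensor forms a *summary* of at most $k$ linear combinations of its observations.
- In each iteration it broadcasts at most $k$ real numbers to its neighbors. These are linear in its summary and in the numbers it has received.
- Its estimate is linear in the numbers it has received and in all its own observations, and converges to an unbiased estimate $\hat s_i$.

All coefficients may depend on $\mathcal G$ and the covariances. Without the first condition, a sensor could simply recite its data over $\Delta$ iterations. The class contains every unbiased linear protocol in which each sensor sends at most $k$ numbers in total. It also contains the mean recursion of gSPAWN with its limiting weights, when this converges, with $k=d$.

For fixed $d$ and $\chi$, the *price of size $k$* is
$$\rho(n,k)=\sup_{\text{networks}}\ \inf_{\text{schemes of size }k}\frac{\mathrm{MSD}}{\mathrm{CRLB}} .$$

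## III. The Summary Broadcast Algorithm

### A. Derivation

After a change of basis, the summary of sensor $i$ is $z_i=U_i^T\tilde y_i$, where $U_i$ has orthonormal columns. The summaries have Fisher information
$$J=\sum_iA_i^TU_iU_i^TA_i\preceq2L .$$
If $J$ is invertible, the best linear unbiased estimate $\hat s$ based on the summaries has covariance $J^{-1}$. Algorithm 1 computes it by a preconditioned gradient iteration. In this subsection only, $x_0$ is also a variable. Let $D_i=\sum_{j\in\mathcal B_i}W_{ij}$.

**Algorithm 1.** Start from $x=0$. In each iteration, every sensor $i=0,\dots,n$ does the following.

1. Broadcast $x_i$, together with the latest value of $x_0$ received along a shortest path from the reference.
2. Compute and broadcast the residual $r_i=z_i-U_i^TA_ix$.
3. Update $x_i\leftarrow x_i+\frac14D_i^{-1}\sum_{j\in\mathcal B_i\cup\{i\}}(A_j^TU_jr_j)_i$.
4. Output $x_i$ minus the latest received value of $x_0$.

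The size of this scheme exceeds the largest summary dimension by $2d$. Let $\bar L$ and $\bar J$ be the versions of $L$ and $J$ with $x_0$ free, and let $D=\operatorname{diag}(D_0,\dots,D_n)$. Let $\gamma$ be the smallest nonzero eigenvalue of $D^{-1}\bar L$.

**Proposition 1.** *If $J\succeq L/K$ for some $K>0$, the outputs of Algorithm 1 converge to $\hat s$ geometrically, with ratio at most $1-\gamma/(4K)$.*

*Proof:* Both quadratic forms are translation invariant, so $\bar L/K\preceq\bar J\preceq2\bar L\preceq4D$. Each iteration multiplies $x-\hat s$ by $I-\frac14D^{-1}\bar J$. This matrix is self-adjoint for the inner product given by $D$. It fixes constant vectors, and its other eigenvalues lie in $[0,1-\gamma/(4K)]$. Hence $x$ converges at the stated rate to $\hat s$ plus a constant, which step 4 removes. ∎

### B. Comparison with gSPAWN

The summary used by gSPAWN is a single weighted sum of a sensor's observations, and this can be costly. Take the complete graph with $d=1$ and unit variances. The limiting belief variance $P$ is common to all sensors and at most one. With $c=1/(1+P)\ge1/2$, the limiting errors satisfy
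$$(1+c(n-1))e_i=\omega_{i0}+c\sum_{j\ne0,i}(\omega_{ij}+e_j).$$
Summing over $i$ gives $\operatorname{Var}(\sum_ie_i)=n+c^2n(n-1)$, so $\mathrm{MSD}\ge n/4$. Here $\mathrm{CRLB}=n/(n+1)$. Thus gSPAWN can lose a factor of order $n$ even when it converges.

## IV. Accuracy Analysis

In this section we choose the summaries, under Assumptions 1 and 2. The least variance with which they estimate $\mathcal E(x,s)$ without bias is
$$\mathcal V(x)=x^TLJ^{-1}Lx .$$
The function $\sqrt{\mathcal V}$ is a norm, and it can only decrease when the summaries are enlarged.

### A. Two Kinds of Summaries

The first kind estimates every functional with a polylogarithmic loss. Let $\Lambda=32\chi\log^2(n+1)$. The following lemma is proved in the Appendix.

**Lemma 1.** *There are summaries of dimension $O(d\log^2n)$ with $J\succeq L/\Lambda$. In particular, $\mathcal V(x)\le\Lambda\mathcal E(x)$ for all $x$.*

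The second kind estimates one functional with twice the centralized variance.

**Lemma 2.** *Let $\psi\in\mathbb R^{nd}$. Adding one number to the summary of each sensor in the support of $\psi$ gives $\mathcal V(\psi)\le\mathcal E(\psi)$. If the summaries also contain both observations of some links, the contributions of those links to this bound are halved.*

*Proof:* Orient each link with $\psi_i\ne\psi_j$ from an end $i$ with $\psi_i\ne0$. The sum of $(\psi_i-\psi_j)^TW_{ij}y_{ij}$ over the oriented links has mean $\mathcal E(\psi,s)$ and variance $\mathcal E(\psi)$. Each sensor reports its part of this sum. Where both observations are available, replace $y_{ij}$ by $(y_{ij}-y_{ji})/2$. ∎

### B. Localized Functionals

Fix weights $\mu_1,\dots,\mu_n>0$, and put
$$M^\circ=\operatorname{diag}(\mu_a),\qquad M=M^\circ\otimes I_d,\qquad \hat L=M^{-1/2}LM^{-1/2}.$$
Let $\beta_1,\dots,\beta_{nd}$ be the eigenvalues of $\hat L$, and let
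$$R=\sum_r\beta_r^{-1}=2\sum_a\mu_a\mathrm{CRLB}_a .$$

An index $\zeta=(\lambda,a,e)$ consists of a scale $\lambda>0$, a sensor $a\ge1$, and one of the $d$ coordinate vectors $e\in\mathbb R^{nd}$ supported at $a$. Define
$$g_\zeta=(L+\lambda M)^{-1}e,\qquad v_\zeta=\lambda(L+\lambda M)^{-1}Mg_\zeta,\qquad b_\zeta=M^{-1/2}Lv_\zeta .$$
Then
$$\sqrt{\mu_a}\,b_\zeta=\lambda\hat L(\hat L+\lambda I)^{-2}e,\qquad\mathcal E(v_\zeta)=b_\zeta^T\hat L^{-1}b_\zeta.\tag{2}$$
Let $\nu$ be the measure that integrates against $6\mu_a\,d\lambda/\lambda$ and sums over $a$ and $e$. Since $\int_0^\infty6\lambda\beta^2(\beta+\lambda)^{-4}d\lambda=1$ for every $\beta>0$,
$$\int b_\zeta b_\zeta^T\,d\nu=I.\tag{3}$$

We localize $v_\zeta$ using a scalar comparison function. Let $L^\circ$ be the analogue of $L$ for $d=1$ with weights $w_{ij}$, so that $L\succeq L^\circ\otimes I_d$. For fixed $\lambda$, let $H=L^\circ+\lambda M^\circ$, and let $h^a$ be column $a$ of $H^{-1}$. It is positive on the component $\mathcal K$ of $a$ in $\mathcal G\setminus\{0\}$. The vectors $h^a$, $g_\zeta$ and $v_\zeta$ vanish outside $\mathcal K$.

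Since $H\mathbf 1\ge\lambda M^\circ\mathbf 1$ entrywise, the nonnegative matrix $Q=\lambda H^{-1}M^\circ$ has row sums at most one:
$$\lambda\sum_a\mu_ah^a_i\le1 .\tag{4}$$
Write $\mathcal E_\lambda(x,x')=x^T(L+\lambda M)x'$ and $\alpha=1/(4\sqrt\chi)$.

**Lemma 3.** *Let $h=h^a$. Suppose that $p>0$ on $\mathcal K$, and that $|\ln(p_i/p_j)|\le\alpha|\ln(h_i/h_j)|$ on every link in $\mathcal K$. Then every $u$ supported in $\mathcal K$ satisfies*
$$\sum_{\{i,j\}\subset\mathcal K}\chi w_{ij}\frac{(p_i-p_j)^2}{p_ip_j}\|u_i\|\|u_j\|\le\frac14\mathcal E_\lambda(u).$$

*Proof:* Let $r_i=\|u_i\|$, so that $r^THr\le\mathcal E_\lambda(u)$. On each link put $t=\sqrt{h_i/h_j}$. Since $Hh$ is the indicator of $a$, expanding the squares gives
$$r^THr=\sum_{\{i,j\}\subset\mathcal K}w_{ij}(r_i/t-tr_j)^2+r_a^2/h_a .$$
We also have $r^THr\ge\sum w_{ij}(r_i-r_j)^2$. Average these two bounds and use
$$(1+t^{-2})r_i^2+(1+t^2)r_j^2\ge2(t+t^{-1})r_ir_j .$$
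This gives $r^THr\ge\sum w_{ij}(t+t^{-1}-2)r_ir_j$. Finally, the power series of $\cosh$ shows that
$$\frac{(p_i-p_j)^2}{p_ip_j}\le2\cosh(2\alpha\ln t)-2\le4\alpha^2(t+t^{-1}-2),$$
and $4\alpha^2\chi=1/4$. ∎

**Lemma 4.** *Let $0<\eta\le1/3$ and $\ell=\ln(2nd/\eta^2)$. There are vectors $\psi_\zeta$ such that*
$$\int\mathcal E(v_\zeta-\psi_\zeta)\,d\nu\le4\eta R\tag{5}$$
*and, for every sensor $i$,*
$$\int\|b_\zeta\|^2\,\mathbf 1\{(\psi_\zeta)_i\ne0\}\,d\nu\le\Theta .\tag{6}$$
*One may take $\Theta=6\ell/\eta$ if $d=1$, and $\Theta=2d\ell\,(18\ell/\eta)^{2\sqrt\chi}$ in general.*

*Proof:* Put $\lambda_-=\eta/R$ and $\lambda_+=2nd/(\eta R)$. Set $\psi_\zeta=0$ for $\lambda\notin[\lambda_-,\lambda_+]$. By (2), these scales contribute to (5) with density $\sum_r6\lambda\beta_r(\beta_r+\lambda)^{-4}$. The scales below $\lambda_-$ contribute at most
$$3\lambda_-^2\sum_r\beta_r^{-3}\le3\eta^2R\le\eta R .$$
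The scales above $\lambda_+$ contribute at most $3nd/(2\lambda_+)\le\eta R$.

On the remaining scales, $\int d\lambda/\lambda=\ell$. It suffices to prove (6) with a further error of at most $2\eta R$ in (5). We drop the subscript $\zeta$.

*Case $d=1$.* Here $g=h^a$ and $v\ge0$. Let $\tau=\eta\|b\|^2/\lambda$ and $\psi=(v-\tau)_+$. The map $t\mapsto\min(t,\tau)$ is nondecreasing and 1-Lipschitz, and $Lv\le\lambda Mg$ entrywise. By (4) and the symmetry of $H$,
$$\mathcal E(v-\psi)\le\min(v,\tau)^TLv\le\tau\lambda\sum_i\mu_ig_i\le\tau .$$
By (2),
$$\int\tau\,d\nu\le6\eta\sum_r\int_0^\infty\beta_r^2(\beta_r+\lambda)^{-4}d\lambda=2\eta R .$$
Moreover, $\lambda\mu_av_i=(Q^2)_{ia}$. Hence, at each scale,
$$\sum_a\mu_a\|b\|^2\mathbf 1\{v_i>\tau\}\le\eta^{-1}\sum_a(Q^2)_{ia}\le\eta^{-1},$$
which gives (6).

*General case.* Let $h=h^a$ and $p_i=(h_a/h_i)^\alpha$ on $\mathcal K$. For $x$ supported in $\mathcal K$, expansion on each link gives
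$$\mathcal E_\lambda(px)=\mathcal E_\lambda(x,p^2x)+\sum_{\{i,j\}\subset\mathcal K}(p_i-p_j)^2x_i^TW_{ij}x_j .$$
Lemma 3 with $u=px$ therefore yields $\mathcal E_\lambda(px)\le\frac43\mathcal E_\lambda(x,p^2x)$.

Taking $x=g$ and using $p_a=1$, we obtain
$$\mathcal E_\lambda(pg)\le\tfrac43e^Tg\le\tfrac43e^TL^{-1}e .$$
For $x=v$, we have
$$\mathcal E_\lambda(v,p^2v)=\lambda(pg)^TM(pv)\le\sqrt{\mathcal E_\lambda(pg)\,\mathcal E_\lambda(pv)} .$$
It follows that $u=pv$ satisfies $\mathcal E_\lambda(u)\le(4/3)^3e^TL^{-1}e$.

Now put $\tau=(\eta/(18\ell))^{2\sqrt\chi}$ and $\psi=(1-\tau^\alpha p)_+v$. Then $v-\psi=\tau^\alpha cu$, where $c=\min(1,\tau^{-\alpha}/p)$. On a link in $\mathcal K$, label the ends so that $\|u_j\|\le\|u_i\|$, and write
$$c_iu_i-c_ju_j=c_i(u_i-u_j)+(c_i-c_j)u_j .$$
The squared $W_{ij}$-norm of the last term is at most $\chi w_{ij}(c_i-c_j)^2\|u_i\|\|u_j\|$. The function $c\le1$ satisfies the hypothesis of Lemma 3, so these squared norms sum to at most $\frac14\mathcal E_\lambda(u)$. On links to the reference, multiplication by $c$ does not increase the energy. Thus $\sqrt{\mathcal E(cu)}\le\frac32\sqrt{\mathcal E_\lambda(u)}$, and
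$$\mathcal E(v-\psi)\le6\tau^{2\alpha}e^TL^{-1}e .$$
The integral of this bound over the remaining scales is $36\ell\tau^{2\alpha}R=2\eta R$.

For (6), note that $\lambda^2\beta^2(\beta+\lambda)^{-4}\le\lambda/(4(\beta+\lambda))$. Hence (2) gives
$$\|b\|^2\le\tfrac\lambda4e^T(L+\lambda M)^{-1}e\le\tfrac\lambda4h^a_a .$$
If $\psi_i\ne0$, then $h^a_a<h^a_i/\tau$. By (4), at each scale,
$$\sum_{a,e}\mu_a\|b\|^2\mathbf 1\{\psi_i\ne0\}\le\frac d{4\tau}.$$
Integrating against $6\,d\lambda/\lambda$ completes the proof. ∎

### C. The Achievable MSD

Let $\kappa=4$ if $d=1$, and $\kappa=8\sqrt\chi$ otherwise.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\epsilon\le1$. There is a constant $C$, depending only on $d$ and $\chi$, such that the following hold on every network.*

*(i) For each integer $0\le q\le\Delta+1$, some linear scheme of size at most $C(\epsilon^{-1}\log n)^\kappa+dq$ has*
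$$\mathrm{MSD}\le\Big(2-\frac q{\Delta+1}+\epsilon\Big)\mathrm{CRLB}.$$

*(ii) Some linear scheme of size at most $C(\epsilon^{-1}\log n)^{\kappa+1}$ has $\mathrm{MSE}_i\le(2+\epsilon)\,\mathrm{CRLB}_i$ for every sensor $i$.*

*Both schemes converge geometrically, with ratio at most $1-\gamma/(128\chi\log^2(n+1))$.*

*Proof:* We may assume that $\epsilon\ge1/n$, since otherwise the summaries can contain all observations. We always include the summaries of Lemma 1, so the rate follows from Proposition 1.

We prove (i) for the weighted error $\sum_a\mu_a\mathrm{MSE}_a=\operatorname{tr}(MJ^{-1})$, with arbitrary positive weights. Let $\delta=\epsilon/20$, and apply Lemma 4 with $\eta=\delta^2/(16\Lambda)$. Then $\ell=O(\log n)$.

By (3), $\|b_\zeta\|^2d\nu/(nd)$ is a probability measure. Draw
$$m=\lceil3nd\,\delta^{-2}\ln(8nd)\rceil$$
independent indices from it. For the $t$th draw, let $v_t,b_t,\psi_t$ be $v_\zeta,b_\zeta,\psi_\zeta$ multiplied by $\sqrt{nd/m}/\|b_\zeta\|$. Each of the following events has probability at least $3/4$.

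(a) $(1-\delta)I\preceq\sum_tb_tb_t^T\preceq(1+\delta)I$. The summands are independent, positive semi-definite and of norm $nd/m$, and their sum has mean $I$. The matrix Chernoff bound [17] bounds the failure probability by $2nd\exp(-\delta^2m/(3nd))$.

(b) $\sum_t\mathcal E(v_t-\psi_t)\le16\eta R=\delta^2R/\Lambda$. This follows from (5) and Markov's inequality.

(c) Every sensor lies in at most $k_1=6m\Theta/(nd)$ of the supports of the $\psi_t$. By (6), each count is binomial with mean at most $k_1/6$. It therefore exceeds $k_1$ with probability at most $2^{-k_1}\le1/(4n)$.

Fix a draw for which all three events hold. For $d=1$ we have $k_1=O(\epsilon^{-4}\log^4n)$. In general,
$$k_1=O\big(\epsilon^{-2-4\sqrt\chi}(\log n)^{2+6\sqrt\chi}\big).$$
In both cases $k_1=O((\epsilon^{-1}\log n)^\kappa)$.

Add the summaries of Lemma 2 for every $\psi_t$. By Vizing's theorem, the links can be partitioned into $\Delta+1$ matchings. Add both observations of every link in the $q$ matchings that contribute most to $\sum_t\mathcal E(\psi_t)$. These steps cost at most $k_1+dq$ numbers per sensor, and give
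$$\sum_t\mathcal V(\psi_t)\le\theta\sum_t\mathcal E(\psi_t),\qquad\theta=1-\frac q{2(\Delta+1)} .$$

By (a), (2) and the definition of $\mathcal V$,
$$\sum_t\mathcal E(v_t)\le(1+\delta)R,\qquad\sum_t\mathcal V(v_t)\ge(1-\delta)\operatorname{tr}(MJ^{-1}).$$
The triangle inequality, Lemma 1 and (b) now give
$$\Big(\sum_t\mathcal V(v_t)\Big)^{1/2}\le\Big(\theta\sum_t\mathcal E(\psi_t)\Big)^{1/2}+\delta\sqrt R\le\Big(\sqrt\theta\,(\sqrt{1+\delta}+\delta)+\delta\Big)\sqrt R .$$
Since $\delta\le1/20$ and $\theta\le1$,
$$\operatorname{tr}(MJ^{-1})\le\frac{(\sqrt\theta+3\delta)^2}{1-\delta}R\le(\theta+10\delta)R=(2\theta+\epsilon)\sum_a\mu_a\mathrm{CRLB}_a .\tag{7}$$
Equal weights give (i).

For (ii), let $\mathcal U$ be the set of sensors that do not yet meet the required bound. Apply (7) with $q=0$ and $\epsilon/4$ in place of $\epsilon$. Take $\mu_a=1/\mathrm{CRLB}_a$ on $\mathcal U$, and sufficiently small positive weights elsewhere. This is possible because the summary dimension does not depend on the weights.

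After the resulting summaries are added, the average of $\mathrm{MSE}_a/\mathrm{CRLB}_a$ over $\mathcal U$ is at most $2+\epsilon/2$. By Markov's inequality, at most a fraction $1-\epsilon/6$ of $\mathcal U$ still has ratio above $2+\epsilon$. No sensor's error has increased. Hence $O(\epsilon^{-1}\log n)$ repetitions empty $\mathcal U$. ∎

## V. Lower Bounds

We also consider *$b$-bit protocols*. In these, the sensors speak according to a fixed schedule, each sends $b$ bits in total, and every sensor hears every bit. Bits and estimates are arbitrary functions of a sensor's observations and the earlier bits.

For such protocols, the MSD is averaged over the prior $s\sim\mathcal N(0,\sigma^2I)$. The MSD of a linear scheme does not depend on $s$, so it is unchanged by this average for any $\sigma$.

**Lemma 5.** *Consider a linear scheme of size $k$, or a $b$-bit protocol with $k=2b$. There are matrices $0\preceq\Gamma_i\preceq I$ with $\operatorname{tr}\Gamma_i\le k$ such that, for all $x^1,\dots,x^n\in\mathbb R^{nd}$ not all zero,*
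$$\mathrm{MSD}\ge\frac{\big(\sum_a\|x^a_a\|\big)^2}{\sum_a\Big[\sigma^{-2}\|x^a\|^2+\|A_ax^a\|^2+\sum_{i\ne a}(A_ix^a)^T\Gamma_iA_ix^a\Big]} .\tag{8}$$

*Proof:* Let $T$ be the collection of all summaries, or the transcript of bits. Given $s$, each value of $T$ constrains each $\xi_i$ separately. Hence the $\xi_i$ are conditionally independent given $(s,T)$. Put $\bar\xi_i=\mathbb E[\xi_i\mid s,T]$ and $\Gamma_i=\mathbb E\bar\xi_i\bar\xi_i^T\preceq I$.

For a linear scheme, $\Gamma_i=U_iU_i^T$ has trace at most $k$. For a protocol, fix $s$. A transcript $t$ corresponds to a product event $\prod_iE_i(t)$. Jensen's inequality gives
$$\exp(u^T\bar\xi_i)\le\frac{\exp(\|u\|^2/2)}{\Pr(\xi_i\in E_i(t))}$$
for every $u$, so $\|\bar\xi_i\|^2\le-2\ln\Pr(\xi_i\in E_i(t))$. With the other noises fixed, the sets $E_i(t)$ of the attainable transcripts partition the range of $\xi_i$ into at most $2^b$ parts. Averaging gives $\operatorname{tr}\Gamma_i\le2b\ln2\le k$.

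For $x=x^a$, let
$$S=-\sigma^{-2}x^Ts+\sum_i(A_ix)^T\xi_i .$$
This is the derivative of the joint log density of $s$ and the data in the direction $x$. We may assume that the MSD is finite. Integration by parts in $s$ then gives $\mathbb E[(\hat s_a-s_a)S]=x_a$.

The error $\hat s_a-s_a$ is a function of $(s,T,\xi_a)$. We may therefore replace $S$ by its conditional expectation given these variables, which replaces $\xi_i$ by $\bar\xi_i$ for $i\ne a$. By conditional independence, the resulting terms remain uncorrelated. The second moment of their sum is thus the bracket in (8), and $\|x^a_a\|^2$ is at most $\mathrm{MSE}_a$ times this bracket. The Cauchy–Schwarz inequality over $a$ gives (8). ∎

**Theorem 2.** *Suppose that Assumption 1 holds, and let $k\ge1$.*

*(i) On the star with the reference at its center and all $C_{ij}=I$, every linear scheme of size $k\le nd$ has $\mathrm{MSD}/\mathrm{CRLB}\ge2-k/(nd)$.*

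*For $d=1$, the following hold for linear schemes of size $k$. They also hold for $b$-bit protocols with $k=2b$ and the stated prior.*

*(ii) On a weighted complete graph, with $\sigma\ge1$,*
$$\frac{\mathrm{MSD}}{\mathrm{CRLB}}\ge\frac2{(1+n^{-1/2})(1+k/n)} .$$

*(iii) On a weighted hypercube with $n+1=2^h$ nodes, with $\sigma^2\ge h^22^h$,*
$$\frac{\mathrm{MSD}}{\mathrm{CRLB}}\ge\frac{h-2}{28k}.$$

*Proof:* (i) The observations of all leaves and the summary of the center have Fisher information $I+\Pi$, where $\Pi$ is a projection of rank at most $k$. Thus $\mathrm{MSD}\ge nd-k/2$, while $\mathrm{CRLB}=nd/2$.

(ii) Give the links to the reference weight $\sqrt n$, and all other links weight one. Then $L=(n+\sqrt n)I-\mathbf 1\mathbf 1^T$ and $\mathrm{CRLB}=1/2$. Let $x^a$ be the indicator of $a$. The numerator of (8) is $n^2$. Its denominator is at most $n(n+\sqrt n)+(n+\sqrt n)k$.

(iii) Let $N=2^h$, and give the links in direction $t\in\{1,\dots,h\}$ weight $2^{-t}$. Let $S_m(a)$ be the set of $2^m$ nodes that agree with $a$ in all coordinates above $m$.

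Spread a unit flow from $a$ uniformly over $S_1(a),\dots,S_h(a)$ in turn. Stage $t$ sends $2^{-t}$ along each of $2^{t-1}$ links of resistance $2^t$, and has energy $1/2$. Subtracting the same flow from node $0$ gives a unit flow from $a$ to $0$ with energy at most $2h$. By Thomson's principle, $(L^{-1})_{aa}\le2h$. Hence $\mathrm{CRLB}\le Nh$.

Take
$$x^a_i=\sum_{m=0}^{h-1}\big(\mathbf 1\{i\in S_m(a)\}-\mathbf 1\{0\in S_m(a)\}\big).$$
Then
$$\sum_ax^a_a\ge N(h-1),\qquad\|x^a\|^2\le Nh^2,\qquad\|A_ax^a\|^2=\sum_tt^22^{-t}\le6 .$$

Fix $i$, and let $j$ be its neighbor in direction $t$. As a function of $a$, with $a=0$ included, $x^a_i-x^a_j$ equals $u_t=p_t-p'_t$, where
$$p_t=\sum_{m<t}\mathbf 1_{S_m(i)},\qquad p'_t=\sum_{m<t}\mathbf 1_{S_m(j)} .$$
These two functions have disjoint supports, and
$$\|p'_t\|^2=\|p_t\|^2=\sum_{m<t}2^m(2(t-m)-1)\le3\cdot2^t .$$
For $t<t'$, the function $u_{t'}-p_t$ is constant on $S_t(i)$. The function $u_t$ is supported there and sums to zero, so $\langle u_t,u_{t'}\rangle=\|p_t\|^2$.

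Thus $\sum_a(A_ix^a)(A_ix^a)^T$ has diagonal entries at most $6$ and off-diagonal entries in $[0,3\cdot2^{-|t-t'|/2}]$. Its norm is below $21$. Now (8) gives $\mathrm{MSD}\ge N(h-1)^2/(7+21k)$, and the claim follows. ∎

**Corollary 1.** *Fix $d$ and $\chi$. If $k\le nd$ and $k/(\log n)^\kappa\to\infty$ as $n\to\infty$, then*
$$\rho(n,k)=2-\frac k{nd}+o(1).$$

*Proof:* The lower bound is Theorem 2(i). For the upper bound, let $k_0=\min(k,\sqrt n)$. Apply Theorem 1(i) with $\epsilon=(C/k_0)^{1/\kappa}\log n\to0$ and $q=\min(\Delta+1,\lfloor(k-k_0)/d\rfloor)$, and use $\Delta\le n$. ∎

## VI. Application to Cooperative Localization in NLOS Environments

The NLOS model of [1] is (1) with $d=2$ and $C_{ij}=\sigma_{ij}^2(T_{ij}^TT_{ij})^{-1}$, where $T_{ij}$ is determined by the angles of the resolved paths. Convergence of the location estimates was proved there when the scatterers are parallel or orthogonal. In that case the covariances are diagonal in a common orthonormal basis.

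### A. Accuracy of Location Estimates

**Corollary 2.** *Suppose that Assumption 1 holds in the NLOS model. There is a linear scheme with $\mathrm{MSE}_i\le(2+\epsilon)\,\mathrm{CRLB}_i$ for every sensor, whose size is*

*(i) $O((\epsilon^{-1}\log n)^5)$, if the covariances are diagonal in a common orthonormal basis;*

*(ii) $O_\chi((\epsilon^{-1}\log n)^{8\sqrt\chi+1})$, for arbitrary scatterers, if every $T_{ij}$ has condition number at most $\sqrt\chi$.*

*Proof:* For (i), apply Theorem 1(ii) to the two independent scalar problems. For (ii), apply it directly. ∎

### B. Unrestricted Covariances

The next result shows that some restriction on the covariances is needed.

**Theorem 3.** *For every integer $r\ge1$ there are $c>0$ and arbitrarily large networks with $d=2$, satisfying Assumption 1, on which every linear scheme of size $k\le\exp(c(\log n)^{1/r})$ has $\mathrm{MSD}\ge2^{r-2}\,\mathrm{CRLB}$.*

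*Proof:* We first find functionals that short summaries estimate poorly. We then add sensors whose parameters are essentially these functionals.

*The base network.* Let $m>r$, $N=2^m$ and $\delta=2^{-r}$. Following [16], take as nodes the $n_0$ functions $f:\mathbb F_2^m\to\mathbb F_2$ of degree at most $r$, with $f=0$ as the reference. Join $f$ to $f+\mathbf 1_V$ for every affine subspace $V$ of codimension $r$. Give each link the matrix $I$ divided by the number of these subspaces.

For $z\in\mathbb F_2^m$, the function $\varphi_z(f)=(-1)^{f(z)}$ sums to zero. It is an eigenvector of the scalar graph Laplacian with eigenvalue $2\delta$. Let $\theta_z(s)$ be the first coordinate of $\sum_f\varphi_z(f)s_f$. Its centralized estimate has variance $n_0/(4\delta)$.

The test vector $x^z_f=(\varphi_z(f)-1,0)$ has $\theta_z(x^z)=n_0$. For uniformly random $V$,
$$(A_fx^z)^T(A_fx^{z'})=4\varphi_z(f)\varphi_{z'}(f)\Pr(z,z'\in V).$$
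The probability is $\delta$ for $z=z'$, and a common value at most $\delta^2$ otherwise. So this Gram matrix has one eigenvalue at most $4\delta(1+\delta N)$, and all the others are at most $4\delta$. For the matrices in Lemma 5,
$$\sum_z(A_fx^z)^T\Gamma_fA_fx^z\le4\delta(k+\delta N).\tag{9}$$

*Additional sensors.* Attach a new sensor $a$ to two existing sensors $i,j$ by links with matrices
$$\beta^{-1}uu^T+\beta I,\qquad\beta^{-1}u'u'^T+\beta I,$$
where $u,u'$ are linearly independent. Extend each test vector by solving
$$u^T(x_a-x_i)=0,\qquad u'^T(x_a-x_j)=0 .$$
The new links then carry energy $O(\beta)$. Unbiased estimates extend by the same equations, with right sides $u^Ty_{ai}$ and $u'^Ty_{aj}$. These have noise variances at most $\beta$.

We use three such operations.

- With $j=0$, $u=(1,0)$ and $u'=(0,1)$, the value $(p,\cdot)$ gives $(p,0)$.
- With $u=(1,1-\tau)$ and $u'=(1,-\tau)$, the values $(p,0)$ and $(p',0)$ give $(\tau p+(1-\tau)p',\,p-p')$.
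- With $j=0$, $u=(1,1/t)$ and $u'=(1,0)$, the value $(p,0)$ gives $(0,tp)$.

Since the reference has value zero, the first two operations produce every linear combination of first coordinates. Use $O(Nn_0)$ of them to produce $(\theta_z,0)$ for every $z$. Then use the third to produce a sensor $a_z$ with value $(0,t\theta_z)$.

Apply (8) with the test vector $x^z$ for $a_z$, and zero for all other sensors. Let $\sigma\to\infty$ and then $\beta\to0$. By (9) and the extension of the centralized base estimate,
$$\mathrm{MSD}\ge\frac{N^2t^2n_0}{4\delta(k+\delta N)}-o(1),\qquad\mathrm{CRLB}\le\frac{Nt^2n_0}{4\delta}+B+o(1),$$
where $B$ does not depend on $t$, and the error terms are uniform over schemes.

For $k\le\delta N$, the ratio of the leading terms is at least $2^{r-1}$. Choosing $t$ large and then $\beta$ small gives a ratio of at least $2^{r-2}$. Finally, $\log n=O(m^r)$, so $\delta N=2^{m-r}\ge\exp(c(\log n)^{1/r})$ for large $m$. ∎

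## VII. Conclusions

For private relative measurements with reciprocal, well-conditioned Gaussian noise, the worst-case price of linear broadcast schemes is a factor of two throughout the range from a sufficiently large power of $\log n$ to $o(n)$. No fixed size gives a bounded price, and unrestricted covariances rule out polylogarithmic size.

Two questions remain. For scalar parameters, the smallest size that gives a bounded price lies between orders $\log n$ and $\log^4n$. Also, our summaries are designed with knowledge of the whole network, and we do not know whether the sensors can construct them using only short broadcasts.

## Appendix: Proof of Lemma 1

Let $N=n+1$. We choose $O(\log^2N)$ disjoint groups $S\subseteq\mathcal B_i$ at each sensor $i$. For each group, the sensor reports $\sum_{j\in S}w_{ij}y_{ij}$. These reports are independent, with covariances at most $(\sum_{j\in S}w_{ij})I$. Since $L\preceq\chi L^\circ\otimes I_d$, it suffices to prove, for scalar $x$, that
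$$x^TL^\circ x\le32\log^2N\sum_{i,S}F_{i,S},\qquad F_{i,S}=\frac{\big(\sum_{j\in S}w_{ij}(x_i-x_j)\big)^2}{\sum_{j\in S}w_{ij}} .\tag{10}$$

*Tree links.* Take a maximum-weight spanning tree rooted at $0$, and make each sensor's parent a group. These groups contribute the tree energy $E_T$ to the sum in (10).

*Levels.* A non-tree link has level $t\in\mathbb Z$ if its weight lies in $(N^{3t},N^{3t+3}]$. Let $\mathcal P_t$ be the partition into components of the tree links heavier than $N^{3t}$. By maximality of the tree, both ends of a level-$t$ link lie in one class of $\mathcal P_t$. If $j,j'$ lie in one class of $\mathcal P_{t+2}$, the Cauchy–Schwarz inequality along their tree path gives
$$N^{3t+3}(x_j-x_{j'})^2\le N^{-2}E_T .\tag{11}$$

Call a sensor *active* at level $t$ if its class in $\mathcal P_t$ is at least twice as large as its class in $\mathcal P_{t+2}$. Each sensor is active at no more than $2\log N$ levels. Inactive sensors in one class of $\mathcal P_t$ share a class of $\mathcal P_{t+2}$, because each of their subclasses contains more than half of it.

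*Links with an inactive end.* By (11), a level-$t$ link with two inactive ends has energy at most $N^{-2}E_T$. For an active sensor $i$, let its inactive level-$t$ neighbors form a group $S$. With $\bar x$ their weighted mean, (11) gives
$$\sum_{j\in S}w_{ij}(x_i-x_j)^2=F_{i,S}+\sum_{j\in S}w_{ij}(x_j-\bar x)^2\le F_{i,S}+|S|N^{-2}E_T .$$
There are fewer than $N^2/2$ links. Over all levels, these error terms therefore total at most $E_T/2$.

*Links with two active ends.* Consider the graph of these links at level $t$, and put $\phi=1/(4\log N)$. Repeatedly split a piece whenever it has a cut of weight at most $\phi$ times the smaller of the two volumes. Here volume is the sum of weighted degrees within the piece.

Charge each cut to its side with fewer nodes, in proportion to degree. A node is charged at most $\log N$ times, so the cuts contain at most half the total weight.

Every final piece with at least two nodes has conductance at least $\phi$. By Cheeger's inequality, its normalized Laplacian has spectral gap at least $\phi^2/2$. Its Laplacian $L'$ and degree matrix $D'$ therefore satisfy
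$$x^TL'x\le\frac2{\phi^2}\,x^TL'D'^{-1}L'x .$$
Let each sensor's neighbors in its piece form a group. Then $x^TL'D'^{-1}L'x$ is the sum of the corresponding terms $F_{i,S}$, and $2/\phi^2=32\log^2N$.

Repeat this construction on the cut links. The total weight starts below $N^{3t+5}$, and each link is heavier than $N^{3t}$. No link remains after $\lceil5\log N\rceil$ rounds.

Each sensor has thus formed $O(\log N)$ groups at each of at most $2\log N$ levels. Adding the bounds for all links proves (10). ∎
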